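# AVERAGE-REWARD ADAPTIVE CONTROL WITH A CONTINUUM OF STATES AND ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown Markov process along a single trajectory, with states in $[0,1]^{d_1}$, controls in $[0,1]^{d_2}$ or in a finite set ($d_2=0$), and bounded rewards. The joint law of the reward and the next state is assumed Hölder continuous in the Wasserstein sense, with a known exponent $\alpha\le1$. The average-reward optimality equation is assumed to have a solution with the same Hölder exponent. We prove that the minimax learning loss is of order $n^{(\alpha+d)/(2\alpha+d)}$, where $d=d_1+d_2$, up to logarithmic factors. As far as we know, all earlier worst-case bounds for such average-reward problems with a continuous state have larger exponents. The rate is attained, almost surely and in $L^p$, by a scheme of certainty equivalence type that uses no confidence bounds. It keeps plain sample means on a very fine grid of controls, gives untried controls the highest value, and revises its relative value function only downward between a few restarts.

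**Key words.** stochastic adaptive control, continuous states, continuous arms, average reward, certainty equivalence, learning loss

**AMS subject classifications.** Primary, 93E35, 90C40; Secondary, 62L05, 60G42.

## 1. Introduction.

Agrawal [1] introduced the bandit problem whose arms form an interval and whose mean reward is $\alpha$-Hölder. He used certainty equivalence control with forcing along a dyadic design, and obtained a learning loss with exponent $(2\alpha+1)/(3\alpha+1)$. He left the best rate open and named controlled Markov chains as the next step. For the bandit, Kleinberg [10] found the best exponent, $(\alpha+1)/(2\alpha+1)$. Our subject is the problem in which the arms also drive a continuous state, and the system is never reset.

The known bounds for this problem leave a polynomial gap. Ortner and Ryabko [13] treat finitely many controls, transitions that are Hölder in total variation, and bounded relative values. Their exponent is $(\alpha+2d_1)/(2\alpha+2d_1)$, and Qian et al. [14] give an implementable scheme with the same rate. Lakshmanan, Ortner, and Ryabko [11] improve it in one dimension when the transition densities are also smooth in the next state. Kar and Singh [9] allow a continuum of controls in ergodic Lipschitz systems, with worst-case exponent $1-1/(2d_1+d+3)$. The lower bound, which comes from bandits with covariates [15], [17], has exponent $(\alpha+d)/(2\alpha+d)$. In episodic Lipschitz problems this exponent is reached by Q-learning [16], while the model-based schemes of [6], [16] have larger exponents in higher dimensions.

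We close the gap (Corollary 5.2 and Theorem 5.4). Suppose that the rewards are bounded, that the one-step law is $\alpha$-Hölder in the Wasserstein sense, and that the optimality equation has an $\alpha$-Hölder solution. We construct a scheme that knows $\alpha$, but no other constant of the model, and has learning loss
$$O\big(n^{(\alpha+d)/(2\alpha+d)}\log^c n\big)$$
almost surely and in every $L^p$. No mixing assumption is made, and the dynamics may be deterministic. The total variation setting is covered when the reward and the next state are conditionally independent (Corollary 5.3). For Lipschitz systems with finitely many controls, the exponent of [13] falls from $3/4$ to $2/3$ on the line and from $5/6$ to $3/4$ in the plane.

Two difficulties have to be overcome. The first is that the estimated transition law is applied to a value function computed from the same data. With $S$ states and $A$ controls, the usual treatment costs a term of order $S^2A$; see [18]. After discretization this term spoils the rate whenever $d_1>\alpha$. We search for the optimal average reward in such a way that the value function only decreases, apart from $O(\log^2n)$ restarts. Its whole trajectory then has entropy linear in $S$, up to logarithms, and one union bound suffices. Monotone value estimates and the expansion about the optimal value function are familiar from [2], and planning under a span constraint from [7]. A union bound taken jointly over all state–control pairs is used for episodic problems in [19].

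The second difficulty is exploration. Certainty equivalence can settle on a wrong control [4], and forcing as in [1] is too expensive. Bayati et al. [3] observed that many similar arms make the greedy rule explore. Jedor, Louëdec, and Perchet [8] used this to obtain the exponent $(3\alpha+1)/(4\alpha+1)$ for the continuum-armed bandit. Ensembles of sample means play a related role in finite episodic problems [5]. We too use far more design points than can be estimated accurately. The resulting errors are controlled by a martingale inequality (Theorem 4.3): under any sampling rule, large accumulated overestimates must be accompanied by large accumulated underestimates. A greedy rule has few underestimates, because the best of several sample means is at least their pooled mean.

Section 2 formulates the problem. Section 3 defines the estimates and bounds their errors, using inequalities for sample means that are proved in §4. Section 5 constructs the adaptive control scheme and bounds its learning loss.

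## 2. The problem.

Let $\mathcal X$ and $\mathcal U$ be compact metric spaces of diameter at most $1$. We write $\rho$ for both metrics, and give $\mathcal X\times\mathcal U$ the larger of the two distances. At time $t$ the controller sees $X_t$ and chooses $U_t$. It then observes a reward $R_t\in[0,1]$ and the state $X_{t+1}$.

Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $U_t$. Given $\mathcal F_{t-1}$, the pair $(R_t,X_{t+1})$ has an unknown law $P_{X_t,U_t}$.

For a function $\phi(r,y)$ on $[0,1]\times\mathcal X$, let $P_z\phi$ and $\operatorname{Var}_z\phi$ be its mean and variance under $P_z$. When $z=(X_t,U_t)$ we write $P_t$ and $\operatorname{Var}_t$. Lipschitz constants of such functions refer to the distance $|r-r'|+\rho(y,y')$. A function $V$ on $\mathcal X$ is regarded as a function of $y$, and $r+V$ denotes $(r,y)\mapsto r+V(y)$.

Fix $L,D\ge1$, and let $\mathcal V$ be the set of $D$-Lipschitz functions from $\mathcal X$ to $[0,D]$. We assume the following.

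(A1) $|P_z\phi-P_{z'}\phi|\le L\rho(z,z')$ for all $z,z'$ and all $1$-Lipschitz $\phi$.

(A2) There are a number $g^*$ and a function $h\in\mathcal V$ such that
$$g^*+h(x)=\sup_{u}P_{x,u}(r+h),\qquad x\in\mathcal X. \tag{1}$$

Evaluating (1) at the extrema of $h$ shows that $0\le g^*\le1$. Using Mandl's discrepancy function [12], define the *learning loss*
$$L_n:=\sum_{t=1}^n\Delta_t,\qquad \Delta_t:=g^*+h(X_t)-P_t(r+h)\in[0,2D]. \tag{2}$$
The variables $w_t:=[R_t+h(X_{t+1})-P_t(r+h)]/(2D)$ are martingale differences bounded by $1$, and
$$ng^*-\sum_{t=1}^nR_t=L_n+h(X_{n+1})-h(X_1)-2D\sum_{t=1}^nw_t. \tag{3}$$
Thus $g^*$ is the optimal average reward. The loss $L_n$ differs from the shortfall in total reward by $O(\sqrt n)$ in $L^p$ and by $O(\sqrt{n\log n})$ almost surely. When $\mathcal X$ is a single point, $L_n$ is the learning loss of [1].

By the *Hölder case* we mean $\mathcal X=[0,1]^{d_1}$ and $\mathcal U=[0,1]^{d_2}$ with the metric $\|\cdot\|_\infty^\alpha$, where $0<\alpha\le1$. The value $d_2=0$ stands for a finite set of at least two controls with the discrete metric. We put $d=d_1+d_2$ and assume $d\ge1$.

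Unless stated otherwise, a horizon $n\ge2$ and a number $\delta\in(0,1)$ are fixed, sums over $t$ run from $1$ to $n$, and $\ell:=\log(2n/\delta)$. The letter $C$, and $c$ when it is an exponent, denote absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le C\ell^cb$. "With high probability" means with probability at least $1-C\delta$. Also $s^\pm:=\max(\pm s,0)$.

We use one standard inequality. If $x_t$ are martingale differences with $|x_t|\le1$, then for $0<\lambda\le1$ and $a>0$,
$$P\Big(\sum_tx_t>\lambda\sum_tE[x_t^2\mid\mathcal F_{t-1}]+a/\lambda\Big)\le e^{-a}. \tag{4}$$
This follows from Markov's inequality and $e^s\le1+s+s^2$ for $|s|\le1$. If the sum of the conditional variances is at most a constant $v$, optimizing $\lambda$ gives
$$P\Big(\Big|\sum_tx_t\Big|>2\sqrt{va}+2a\Big)\le2e^{-a}. \tag{5}$$
In particular, $|\sum_tx_t|\le4\ell\sqrt n$ with high probability.

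## 3. The learning scheme.

Choose $\varepsilon>0$, an integer $M\ge1$, a partition of $\mathcal X$, and design points $u_1,\dots,u_N\in\mathcal U$, with repetitions allowed, that satisfy the following condition.

(D) $\mathcal X$ is partitioned into $S$ Borel cells of diameter at most $\varepsilon$. The set $\mathcal U$ can be partitioned into cells of diameter at most $\varepsilon$, each containing $u_i$ for at least $M$ indices $i$.

A *pair* $c$ consists of a state cell and an index $i$. It is used at time $t$, written $c_t=c$, if $X_t$ lies in that cell and the controller selects the index $i$, so that $U_t=u_i$. Only design points will be used. A *block* is the product of a state cell and a control cell. Each block contains at least $M$ pairs, so there are at most $SN/M$ blocks. Blocks appear only in the analysis.

For $V\in\mathcal V$, let $\hat Q_t(c,V)$ be the average of $R_j+V(X_{j+1})$ over the times $j<t$ with $c_j=c$. If there are no such times, set $\hat Q_t(c,V)=1+D$, the largest possible value. This convention takes the place of forcing. Define
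$$\hat T_tV(x):=\max\{\hat Q_t(c,V):\text{the state cell of }c\text{ contains }x\}.$$
In contrast with the kernel estimator of [1], observations at neighboring design points are never combined.

Put
$$\eta:=4L\varepsilon+1/M,\qquad B:=SN+\eta n.$$
In this section we assume $\eta\le1$ and $SN\le n$. Since $B\ge SN+n/M$ and $N\ge M$,
$$\sqrt n\le\sqrt{nSN/M}\le B. \tag{6}$$
Let $z,z'$ lie in the same block, and let $\phi$ be $2D$-Lipschitz with $|\phi|\le2D$. Applying (A1) to $\phi$ and $\phi^2$ gives
$$|P_z\phi-P_{z'}\phi|\le D\eta,\qquad|\operatorname{Var}_z\phi-\operatorname{Var}_{z'}\phi|\le4D^2\eta. \tag{7}$$
In particular, the conditional variance of $w_t$ varies by at most $\eta$ over the possible uses of a given pair. Thus $\{w_t\}$, labelled by pairs, satisfies conditions (C1) and (C2) of §4.

Our first result says that the estimated model never looks much worse than the true one.

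**THEOREM 3.1.** *Assume* (A1), (A2), *and* (D), *and let $\underline g:=g^*-25D\ell\eta$. Under any rule for selecting design points, with high probability,*
$$\underline g+h\le\hat T_th\qquad\text{for all }t\le n. \tag{8}$$

*Proof.* Let $a=12\ell\eta$. Call a pair *good* if, after each of its uses, the average of the $w_j$ over its uses so far is at least $-a$. If $a\ge1$, every pair is good. Otherwise Lemma 4.2 shows that a given block has no good pair with probability at most $e^{-aM/12}\le e^{-\ell}\le\delta/n$. Hence, with high probability, every block has a good pair.

Given $(x,u)$, take a good pair $c$ in its block. Whether or not $c$ has been used before time $t$, (7) gives
$$\hat Q_t(c,h)\ge P_{x,u}(r+h)-D\eta-2Da.$$
The left side is at most $\hat T_th(x)$. Now take the supremum over $u$ and use (1). □

We next consider rules that are greedy with respect to functions $V_1,\dots,V_n\in\mathcal V$, in the following sense.

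(G1) $V_t$ is $\mathcal F_{t-1}$-measurable. The set $\{1,\dots,n\}$ splits into at most $7\ell^2$ intervals, possibly random, on each of which $V_t$ is pointwise nonincreasing in $t$.

(G2) $\hat Q_t(c_t,V_t)=\hat T_tV_t(X_t)$.

Define
$$f_t:=V_t-h,\qquad v_t:=\operatorname{Var}_tf_t,\qquad\xi_t:=\hat Q_t(c_t,V_t)-P_t(r+V_t).$$
Let $I_t$ be the set of times $j<t$ with $c_j=c_t$, and let $k_t=|I_t|$. Put
$$\bar w_t:=\frac1{k_t}\sum_{j\in I_t}w_j,\qquad\zeta_t:=\frac1{k_t}\sum_{j\in I_t}\big(f_t(X_{j+1})-P_jf_t\big),$$
with both set to zero if $k_t=0$. Define $\bar w_t'$ and $\zeta_t'$ in the same way, with blocks in place of pairs.

The sum in $\zeta_t$ is not a martingale, because $f_t$ depends on the observations $X_{j+1}$. The next lemma handles this dependence at a cost linear in $S$.

**LEMMA 3.2.** *Assume* (A1), (A2), (D), *and* (G1). *Then*
$$\sum_{t<n}\|V_{t+1}-V_t\|_\infty\lesssim DB. \tag{9}$$
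*For each fixed $\lambda\in(0,1]$, with high probability,*
$$\sum_t(|\zeta_t|+|\zeta'_t|)\lesssim\frac\lambda D\sum_tv_t+\frac{DB}\lambda. \tag{10}$$

*Proof.* Fix a point in each state cell. Let $\tilde V_t$ be constant on each cell, equal to the value of $V_t$ at that point rounded down to a multiple of $D/M$. Then $\|\tilde V_t-V_t\|_\infty\le D\eta$.

Set $\tilde V_0\equiv D$. In each interval of (G1), the value on a given cell changes at most $M+1$ times. So the total number of changes is at most $J:=7\ell^2S(M+1)\lesssim SN$. The sum in (9) is at most $DJ+2D\eta n$, which proves (9).

A change is specified by a time, a cell, and a new value. Therefore $(\tilde V_t)_{t\le n}$ belongs to a deterministic family of at most $(1+nS(M+1))^J$ sequences.

Fix a member of this family and write $\tilde f_t=\tilde V_t-h$. For each pair $c$, also fix a time $\tau(c)\in\{1,\dots,n\}$ and a sign $s(c)$. The variables
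$$s(c_j)\,1\{j<\tau(c_j)\}\,\big(\tilde f_{\tau(c_j)}(X_{j+1})-P_j\tilde f_{\tau(c_j)}\big)\big/(2D)$$
are martingale differences bounded by $1$. Apply (4) with
$$a=J\log(1+nS(M+1))+SN\log(2n)+\log(1/\delta)\lesssim SN.$$
With probability at least $1-\delta$, the resulting bound holds for all these choices simultaneously. We work on this event, where the choices may depend on the data.

Use the realized sequence $(\tilde V_t)$, and let $\mathcal T$ be any set of times at which distinct pairs are used. Take $\tau(c_t)=t$ for $t\in\mathcal T$ and $\tau(c)=1$ for all other pairs. With the appropriate signs,
$$\sum_{t\in\mathcal T}\Big|\sum_{j\in I_t}\big(\tilde f_t(X_{j+1})-P_j\tilde f_t\big)\Big|\le\frac\lambda{2D}\sum_{t\in\mathcal T}\sum_{j\in I_t}\operatorname{Var}_j\tilde f_t+\frac{2Da}\lambda.$$
Each absolute value on the left is at least $k_t(|\zeta_t|-2D\eta)$. For $j\in I_t$, (7) gives
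$$\operatorname{Var}_j\tilde f_t\le2\operatorname{Var}_jf_t+2D^2\eta^2\le2v_t+10D^2\eta.$$
Let $y_t:=|\zeta_t|-\lambda v_t/D-7D\eta$. We have shown that
$$\sum_{t\in\mathcal T}k_ty_t\le2Da/\lambda. \tag{11}$$

Fix an integer $m\ge0$. Each pair has at most $2^m$ uses with $2^m\le k_t<2^{m+1}$. Among these, select one with the largest $y_t$, and put it in $\mathcal T$ if that value is positive. Then (11) shows that the sum of $y_t^+$ over all times with $2^m\le k_t<2^{m+1}$ is at most $2Da/\lambda$.

Summing over $m\le\log_2n$ proves (10) for $\zeta_t$. The proof for $\zeta'_t$ is the same, with blocks in place of pairs. □

A direct bound on $\sum_t|\bar w_t|$ has order $\sqrt{SNn}$. With the tuning of §5, this is too large by a factor $\sqrt M$. Greedy selection removes that factor.

**THEOREM 3.3.** *Assume* (A1), (A2), (D), (G1), *and* (G2). *For each fixed $\lambda\in(0,1]$, with high probability,*
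$$\sum_t|\xi_t|\lesssim\frac\lambda D\sum_tv_t+\frac{DB}\lambda. \tag{12}$$

*Proof.* There are at most $SN$ times with $k_t=0$, and each contributes at most $2D$. For $k_t\ge1$, write $V_t=h+f_t$ and use (7) to get
$$|\xi_t-2D\bar w_t-\zeta_t|\le D\eta. \tag{13}$$

Consider the average of $R_j+V_t(X_{j+1})$ over all earlier uses of the current block. It is a weighted average of the numbers $\hat Q_t(c,V_t)$ for pairs $c$ in that block. By (G2) it is at most $\hat Q_t(c_t,V_t)$. Hence
$$\xi_t\ge2D\bar w'_t+\zeta'_t-D\eta.$$
Together with (13), this gives
$$2D\bar w_t^-\le2D|\bar w'_t|+|\zeta_t|+|\zeta'_t|+2D\eta. \tag{14}$$

Lemma 4.1 applied to the blocks, together with (6), gives $\sum_t|\bar w'_t|\lesssim B$. Theorem 4.3 applied to the pairs gives $\sum_t|\bar w_t|\lesssim B+\sum_t\bar w_t^-$. Combining these with (13) and (14),
$$\sum_t|\xi_t|\lesssim DB+\sum_t(|\zeta_t|+|\zeta'_t|).$$
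Lemma 3.2 completes the proof. □

## 4. Fluctuation bounds for sample means.

This section does not depend on §3. We consider adapted random variables $w_1,\dots,w_n$ and labels $c_1,\dots,c_n$ satisfying the following conditions.

(C1) $|w_t|\le1$ and $E[w_t\mid\mathcal F_{t-1}]=0$. The label $c_t$ is $\mathcal F_{t-1}$-measurable and lies in a fixed set of $K\le n$ elements.

(C2) There are constants $\eta\in(0,1]$ and $\sigma_c\in[0,1]$ such that $\sigma_c^2-\eta\le E[w_t^2\mid\mathcal F_{t-1}]\le\sigma_c^2$ on $\{c_t=c\}$.

Let $n_c$ be the number of times the label $c$ occurs. For $0\le k\le n_c$, let $Y_{c,k}$ be the sum of the first $k$ variables with that label. As before, $k_t$ is the number of earlier occurrences of $c_t$, and $\bar w_t=Y_{c_t,k_t}/k_t$, with $\bar w_t=0$ if $k_t=0$. Put
$$\Gamma:=\sum_c\sigma_c\sqrt{n_c}\le\sqrt{Kn}.$$

**LEMMA 4.1.** *Under* (C1) *and* (C2), *with high probability,*
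$$|Y_{c,k}|\le4\ell(1+\sigma_c\sqrt k)\qquad\text{for all }c\text{ and }k\le n_c, \tag{15}$$
*and consequently $\sum_t|\bar w_t|\lesssim K+\Gamma$.*

*Proof.* For each $c$ and $k\le n$, apply (5) to $w_t1\{c_t=c,\ k_t<k\}$, with $v=\sigma_c^2k$ and $a=2\ell$. A union bound gives (15). Divide (15) by $k$ and sum to get the second claim. □

The next lemma is a martingale version of the ruin estimate used for greedy bandits in [3]. Condition (C2) is what makes the exponent linear in $a$.

**LEMMA 4.2.** *Assume* (C1) *and* (C2). *Fix $a\in[\eta,1]$ and a set of $M$ labels. The probability that every label $c$ in the set has $Y_{c,k}<-ak$ for some $k\le n_c$ is at most $e^{-aM/12}$.*

*Proof.* Let $\lambda_c=a/(\sigma_c^2+a)\le1$. Say that $c$ is *ruined* once $Y_{c,k}<-ak$ has occurred. Define a process $\Phi_c$ as follows. It equals $1-a/12$ before the first occurrence of $c$, and it equals $1$ after ruin. Otherwise it equals $\exp(-\lambda_c(Y_{c,k}+ak))$, where $k$ is the current count.

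We claim that $\Phi_c$ is a supermartingale. All expectations in this paragraph are conditional on $\mathcal F_{t-1}$, on the event $\{c_t=c\}$. At occurrences after the first, the claim follows from
$$Ee^{-\lambda_c(w_t+a)}\le\exp(\lambda_c^2\sigma_c^2-\lambda_ca)\le1,$$
since the exponential exceeds $1$ at the moment of ruin. At the first occurrence, the new value is $\exp(-\lambda_c(w_t+a)^+)$. Now $E(w_t+a)^+\ge a$, and also
$$E(w_t+a)^+\ge\tfrac12E|w_t|\ge\tfrac12Ew_t^2\ge\tfrac12(\sigma_c^2-a).$$
Averaging the two bounds gives $E(w_t+a)^+\ge(\sigma_c^2+a)/4$. Since $e^{-s}\le1-s/3$ on $[0,2]$, the expected new value is at most $1-a/12$. This proves the claim.

At each time at most one $\Phi_c$ changes, and its label is predictable. So the product over the $M$ labels is a nonnegative supermartingale. It starts at $(1-a/12)^M$ and equals $1$ when all of them are ruined. □

**THEOREM 4.3.** *Under* (C1) *and* (C2), *with high probability,*
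$$\sum_t|\bar w_t|\lesssim K+\eta n+\sqrt n+\sum_t\bar w_t^-.$$

*Proof.* By Lemma 4.1 it suffices to bound $\Gamma$. We compare $\Gamma$ in both directions with $Z:=\sum_c|Y_{c,n_c}|$.

First let $\psi(s)=\int_0^{|s|}\log(1+u)\,du$. Then $\psi''(s)=1/(1+|s|)$, and $|\psi'|\le\ell$ on $[-n,n]$. Write $Y=Y_{c_t,k_t}$. The increments $\psi(Y+w_t)-\psi(Y)$ are bounded by $\ell$, and they sum to $\sum_c\psi(Y_{c,n_c})\le\ell Z$. Their conditional means are at least $E[w_t^2\mid\mathcal F_{t-1}]/(2(2+|Y|))$. By (5), with high probability,
$$\sum_t\frac{E[w_t^2\mid\mathcal F_{t-1}]}{2(2+|Y_{c_t,k_t}|)}\le\ell Z+C\ell^2\sqrt n.$$
Put $z_c=\sigma_c\sqrt{n_c}$. By (15) and (C2), the terms with label $c$ sum to at least
$$\frac{z_c^2-\eta n_c}{12\ell(1+z_c)}\ge\frac{z_c-1-\eta n_c}{12\ell}.$$
Therefore
$$\Gamma\le K+\eta n+12\ell^2Z+C\ell^3\sqrt n. \tag{16}$$

For the other direction we use a smoothed negative part,
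$$G(s,b):=\int_0^{s^-}\min\{1,(u/b-1)^+\}\,du,\qquad b\ge2.$$
This function is nonincreasing in $b$, is $1$-Lipschitz in $s$, and satisfies $s^-\le G(s,b)+2b$. It is continuously differentiable in $s$, with second derivative $1/b$ on $(-2b,-b)$ and zero outside $[-2b,-b]$.

Let $\theta=1/(96\ell^2)$ and $b_{c,k}=2+\theta\sigma_c\sqrt k$. At time $t$, write $c=c_t$, $b=b_{c,k_t}$, and $Y=Y_{c,k_t}$. Since $b-1\ge b/2$,
$$E[G(Y+w_t,b)-G(Y,b)\mid\mathcal F_{t-1}]\le\frac{\sigma_c^2}{2b}1\{Y\le1-b\}\le\frac{\sigma_c^2Y^-}{b^2}\le\theta^{-2}\bar w_t^-.$$
Replacing $b$ by $b_{c,k_t+1}$ can only decrease $G$. Summing over $t$ and using (5), we obtain with high probability
$$\sum_cG(Y_{c,n_c},b_{c,n_c})\le\theta^{-2}\sum_t\bar w_t^-+C\ell\sqrt n.$$
Now $Z=\sum_tw_t+2\sum_cY_{c,n_c}^-$. Using (5) once more,
$$Z\le8K+4\theta\Gamma+2\theta^{-2}\sum_t\bar w_t^-+C\ell\sqrt n. \tag{17}$$

Substitute (17) into (16). The coefficient of $\Gamma$ on the right is $48\ell^2\theta=1/2$, and the theorem follows. □

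## 5. The adaptive control scheme.

Given a target $g$ and an upper bound $W\in\mathcal V$, consider the optimality inequality of the estimated model:
$$g+V\le\hat T_tV,\qquad V\in\mathcal V,\quad V\le W. \tag{18}$$
A solution certifies that the greedy stationary policy earns at least $g$ per unit time in that model.

The operator $\hat T_t$ is monotone, and $\mathcal V$ is closed under pointwise suprema. So if (18) has a solution, it has a largest one. That solution is the limit obtained by starting from $W$ and repeatedly replacing $V$ by the largest $D$-Lipschitz minorant of $\min(V,\hat T_tV-g)$. In particular, it is a measurable function of the data.

The scheme maintains a ceiling $\bar g$, initially $1$, a step $\beta$, and a bound $W$. At each time $t\le n$ it proceeds as follows.

1. If $t\in\{1,2,4,8,\dots\}$, set $\beta=1/n$ and $W\equiv D$.
2. While (18) has no solution for $g=\bar g-\beta$, replace $(\bar g,\beta,W)$ by $(\bar g-\beta,\,5\beta/4,\,D)$. We call each such replacement a *failure*.
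3. Let $g_t=\bar g-\beta$, let $V_t$ be the largest solution of (18) for this target, and set $W=V_t$. Use the design point of smallest index that satisfies (G2).

Resetting $W$ affects neither the controlled process nor the stored observations.

**THEOREM 5.1.** *Assume* (A1), (A2), *and* (D). *For every initial state, every $n\ge2$, and every $\delta\in(0,1)$, the scheme above satisfies, with probability at least $1-\delta$,*
$$L_n\le CD\,\log^c(2n/\delta)\,\Big(SN+L\varepsilon n+\frac nM\Big),$$
*where $C$ and $c$ are absolute constants.*

*Proof.* If $\eta>1$ or $SN>n$, the bound follows from $L_n\le2Dn$. So we may use the results of §3. Let $\bar g_t$ and $\beta_t$ be the values in step 3, and put $\Xi=\sum_t|\xi_t|$.

We first verify (G1). If $g\le0$, then $V\equiv0$ solves (18). Since $\bar g\le1$, a failure requires $\beta<1$. Thus at most $1+\log_{5/4}n$ failures occur in each period $2^j\le t<2^{j+1}$. The number of resets of $W$ is at most
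$$(1+\log_2n)(2+\log_{5/4}n)\le7\ell^2.$$
Between resets, the target is constant and $V_t$ is nonincreasing.

Next we bound the targets, working on the event (8). Suppose that a target $g\le\underline g$ is adopted, at which moment $W\equiv D$. By induction, $h$ solves (18) and $V_t\ge h$ until the next reset, so this target never fails. The ceiling is either $1$ or a target that has failed. Hence
$$e_t:=\bar g_t-\underline g\ge0,$$
and $e_t$ is nonincreasing.

A failure lowers $\bar g$ by $\beta$ and raises $\beta$ by $\beta/4$. So for $j\ge1$ and $2^j\le t<2^{j+1}$,
$$\beta_t=\frac1n+\frac{\bar g_{2^j-1}-\bar g_t}4\le\frac1n+\frac{e_{2^j-1}}4.$$
There are at most $2^j$ such times, and each of the $2^{j-1}$ times in the preceding period has $e_t\ge e_{2^j-1}$. No failure occurs at time $1$, because all pairs are then untried. It follows that
$$\sum_t\beta_t\le1+\frac12\sum_te_t. \tag{19}$$

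By (18), (G2), and (2),
$$g_t+V_t(X_t)\le\xi_t+P_t(r+V_t)=\xi_t+g^*+h(X_t)-\Delta_t+P_tf_t.$$
Since $g_t-g^*=e_t-\beta_t-25D\ell\eta$, this reads
$$\Delta_t+e_t-\beta_t\le\xi_t+25D\ell\eta+P_tf_t-f_t(X_t). \tag{20}$$
The last two terms nearly telescope:
$$\sum_t\big(P_tf_t-f_t(X_t)\big)=\sum_t\big(P_tf_t-f_t(X_{t+1})\big)+\sum_{t<n}(f_t-f_{t+1})(X_{t+1})+f_n(X_{n+1})-f_1(X_1). \tag{21}$$
By (5), (6), and (9), this is $\lesssim DB$ with high probability. By (19), $\sum_t(e_t-\beta_t)\ge\sum_t\beta_t-2$. Summing (20) therefore gives
$$L_n+\sum_t\beta_t\lesssim\Xi+DB. \tag{22}$$

It remains to bound $\Xi$, for which we need the variances $v_t$. Put $F_t=f_t+D$, which takes values in $[0,2D]$. Then
$$v_t=P_tF_t^2-F_t(X_t)^2+\big(F_t(X_t)+P_tF_t\big)\big(f_t(X_t)-P_tf_t\big).$$
Because $\Delta_t\ge0$ and $e_t\ge0$, (20) shows that the last product is at most $4D(|\xi_t|+\beta_t+25D\ell\eta)$. The decomposition (21), applied to $F_t^2$, gives
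$$\sum_t\big(P_tF_t^2-F_t(X_t)^2\big)\lesssim D^2B$$
with high probability. Using (22), we conclude that
$$\sum_tv_t\lesssim D\,\Xi+D^2B.$$

Insert this in (12). For each fixed $\lambda\in(0,1]$, with high probability,
$$\Xi\le C\ell^c\,(\lambda\Xi+DB/\lambda),$$
where $C\ge1$ and $c$ do not depend on $\lambda$. The choice $\lambda=1/(2C\ell^c)$ gives $\Xi\lesssim DB$, and (22) then gives $L_n\lesssim DB$. Replacing $\delta$ by a fixed fraction of itself completes the proof. □

*Remark.* Once the design is given, the scheme does not use $L$, $\delta$, or the metric on $\mathcal U$.

**COROLLARY 5.2.** *In the Hölder case there is a scheme, depending only on $\alpha$, $\mathcal X$, and $\mathcal U$, with the following property. For every model that satisfies* (A1) *and* (A2) *with some $L$ and $D$,*
$$L_n=O\big(n^{(\alpha+d)/(2\alpha+d)}\log^cn\big)\qquad\text{a.s. and in }L^p,\ 1\le p<\infty.$$
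*Here $c$ is absolute, and the $L^p$ bound is uniform over the models with given $L$ and $D$.*

*Proof.* Put $\gamma=(\alpha+d)/(2\alpha+d)$. For a given horizon $n$, let $j$ be the least integer with $2^j\ge n^{1/(2\alpha+d)}$. Take the cells to be the dyadic cubes of side $2^{-j}$, so that $\varepsilon=2^{-j\alpha}$, and let $M=\lceil1/\varepsilon\rceil$.

If $\mathcal U$ is finite, its cells are singletons, and we list each control $M$ times. Otherwise use the first $N=M2^{jd_2}$ points of the dyadic design of [1], extended to $d_2$ dimensions. That is, write $i-1$ in base $2^{d_2}$, and let its $m$th digit from the right supply the $m$th binary digits of the coordinates of $u_i$. Each control cell then contains exactly $M$ design points.

In both cases (D) holds, and $SN+\varepsilon n+n/M=O(n^\gamma)$.

Now run the scheme in stages $m=1,2,\dots$. Stage $m$ has length $2^m$, starts with no data, and uses $m$ in place of $D$. For $m\ge D$, apply Theorem 5.1 conditionally on the past, with $\delta=2^{-mp}$. The loss of stage $m$ is $O(m^{c+1}2^{m\gamma})$ outside an event of probability $2^{-mp}$, and it never exceeds $2D\cdot2^m$. Its $L^p$ norm is therefore $O(m^{c+1}2^{m\gamma})$.

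Summing over the stages gives the $L^p$ bound, and the Borel–Cantelli lemma gives the almost sure bound. □

The next corollary treats assumptions of the kind made in [13], [14].

**COROLLARY 5.3.** *In the Hölder case, suppose that the mean reward is $\alpha$-Hölder, that the law of the next state is $\alpha$-Hölder in total variation, and that* (1) *has a bounded measurable solution. Suppose also that $R_t\in[0,1]$ and $X_{t+1}$ are conditionally independent given $(X_t,U_t)$. Then a randomized scheme attains the rate of Corollary 5.2, almost surely and in $L^p$.*

*Proof.* In place of $R_t$, give the scheme a Bernoulli variable with mean $R_t$. This changes neither (1) nor $L_n$. Let $L_0\ge1$ bound both Hölder constants. A $1$-Lipschitz function $\phi(r,y)$ has oscillation at most $1$ in each variable separately. By conditional independence, (A1) therefore holds with $L=2L_0$.

Normalize $h$ so that $\inf h=0$. Equation (1) gives
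$$|h(x)-h(x')|\le L_0(1+\sup h)\,\rho(x,x').$$
Hence (A2) holds with $D=L_0(1+\sup h)$. □

The exponent cannot be lowered. The following bound is known from bandits with covariates [15], [17]. A proof for our class of models is given in the appendix.

**THEOREM 5.4.** *In the Hölder case there is a constant $\kappa>0$, depending only on $\alpha$ and $d$, with the following property. For every $n$ and every scheme, randomized or not, some model satisfying* (A1) *and* (A2) *with $L=D=1$, started from a uniform state, has*
$$E L_n\ge\kappa\,n^{(\alpha+d)/(2\alpha+d)}.$$

## 6. Concluding remarks.

Under (A1) and (A2), unknown dynamics cost only logarithmic factors in the dependence on $n$. The optimal exponent is the same as when the states are independent and the control has no effect on them. It is attained with sample means alone, provided that the design is much finer than estimation would suggest and that neighboring design points are kept apart.

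We have not optimized the power of the logarithm or the dependence on $D$. The scheme needs the exponent $\alpha$, and smoothness beyond $\alpha=1$ is not exploited. The downward revision of $V_t$ is used twice, to count trajectories in Lemma 3.2 and to bound the sum (21). Our analysis therefore does not cover the rule that solves the estimated optimality equation afresh at every step.

## Appendix: Proof of Theorem 5.4.

Let $k=\max(2,\lceil n^{1/(2\alpha+d)}\rceil)$ and $\varepsilon=(2k)^{-\alpha}$. Divide $\mathcal X$ into $S=k^{d_1}$ equal cubes. Divide $\mathcal U$ into $A=k^{d_2}$ equal cubes or, if it is finite, into $A=|\mathcal U|$ points. Then $A\ge2$ and $n\varepsilon^2\le SA$.

For each state cube $s$, choose a control cell $a_s$ uniformly and independently, and let $z_s$ be the center of $s\times a_s$. Let the states be independent and uniform whatever the controls. Let the rewards be Bernoulli, independent of the next state, with mean
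$$m(z)=\tfrac12+\tfrac14\max_s\big(\varepsilon-\rho(z,z_s)\big)^+.$$
Then (A1) and (A2) hold with $L=D=1$ and $h(x)=\max_um(x,u)$, and $\Delta_t=h(X_t)-m(X_t,U_t)$.

Let $s^\circ$ be the cube concentric with $s$ and of half its side. If $X_t\in s^\circ$ and $U_t\notin a_s$, then $\Delta_t\ge(1-2^{-\alpha})\varepsilon/4$.

Fix $s$ and the choices for all other cubes. Let $P^a$ be the law of the observations when $a_s=a$, and let $P^0$ be their law when the peak over $s$ is removed. Let $N_a$ be the number of visits to $s\times a$ up to time $n$. The chain rule gives
$$\mathrm{KL}(P^0\|P^a)\le\tfrac14\varepsilon^2E^0N_a,\qquad\sum_aE^0N_a=n/S.$$
Since $X_t$ is independent of the past, the inequalities of Pinsker and Jensen give
$$\frac1A\sum_aP^a(U_t\in a\mid X_t\in s^\circ)\le\frac1A+\sqrt{\frac{n\varepsilon^2}{8SA}}\le\frac78.$$
The cubes $s^\circ$ have total volume $2^{-d_1}$. Averaged over the choices $(a_s)$, the expected loss is therefore at least
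$$2^{-d_1}(1-2^{-\alpha})\,n\varepsilon/32.$$
Some choice attains this average, and the theorem follows. □

## REFERENCES

[1] R. Agrawal, *The continuum-armed bandit problem*, SIAM J. Control Optim., 33 (1995), pp. 1926–1951.

[2] M. G. Azar, I. Osband, and R. Munos, *Minimax regret bounds for reinforcement learning*, in Proc. International Conference on Machine Learning, 2017.

[3] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi, *The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms*, arXiv:2002.10121, 2020.

[4] V. Borkar and P. Varaiya, *Adaptive control of Markov chains, I: Finite parameter set*, IEEE Trans. Automat. Control, 24 (1979), pp. 953–957.

[5] A. Cassel and A. Rosenberg, *Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning*, arXiv:2606.20107, 2026.

[6] O. D. Domingues, P. Ménard, M. Pirotta, E. Kaufmann, and M. Valko, *Kernel-based reinforcement learning: A finite-time analysis*, in Proc. International Conference on Machine Learning, 2021.

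[7] R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner, *Efficient bias-span-constrained exploration-exploitation in reinforcement learning*, in Proc. International Conference on Machine Learning, 2018.

[8] M. Jedor, J. Louëdec, and V. Perchet, *Be greedy in multi-armed bandits*, arXiv:2101.01086, 2021.

[9] A. Kar and R. Singh, *Provably adaptive average reward reinforcement learning for metric spaces*, in Proc. Conference on Uncertainty in Artificial Intelligence, 2025.

[10] R. Kleinberg, *Nearly tight bounds for the continuum-armed bandit problem*, in Advances in Neural Information Processing Systems 17, 2004.

[11] K. Lakshmanan, R. Ortner, and D. Ryabko, *Improved regret bounds for undiscounted continuous reinforcement learning*, in Proc. International Conference on Machine Learning, 2015.

[12] P. Mandl, *Estimation and control in Markov chains*, Adv. in Appl. Probab., 6 (1974), pp. 40–60.

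[13] R. Ortner and D. Ryabko, *Online regret bounds for undiscounted continuous reinforcement learning*, in Advances in Neural Information Processing Systems 25, 2012.

[14] J. Qian, R. Fruit, M. Pirotta, and A. Lazaric, *Exploration bonus for regret minimization in undiscounted discrete and continuous Markov decision processes*, arXiv:1812.04363, 2018.

[15] P. Rigollet and A. Zeevi, *Nonparametric bandits with covariates*, in Proc. Conference on Learning Theory, 2010.

[16] S. R. Sinclair, S. Banerjee, and C. L. Yu, *Adaptive discretization in online reinforcement learning*, Oper. Res., 71 (2023).

[17] A. Slivkins, *Contextual bandits with similarity information*, J. Mach. Learn. Res., 15 (2014), pp. 2533–2568.

[18] G. Zamir, M. Zurek, and Y. Chen, *Optimal variance-dependent regret bounds for infinite-horizon MDPs*, arXiv:2603.23926, 2026.

[19] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du, *Settling the sample complexity of online reinforcement learning*, in Proc. Conference on Learning Theory, 2024.
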